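\documentclass[final]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}

\title{An almost linear time solver for DPG discretizations of Stokes and partially observed control problems with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Constrained control problems in almost linear time}{}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving box constrained linear quadratic control problems discretized by the DPG method. The controls are distributed and piecewise constant on a uniformly refined mesh with $N$ elements of size $h$, in two or three dimensions. We assume that the adjoint state is $H^2$-regular, that the discretization is second order consistent up to a logarithm, and that the cost of a state solve is proportional to the number of elements. For every regularization parameter $h^4\le\alpha\le1$, each digit of the discrete optimal control can then be computed for the price of $N^{o(1)}$ state solves, deterministically and in exact real arithmetic. Nothing is assumed about the active set, and no lower bound on the control-to-observation map is needed. For the Stokes and Poisson equations on convex polytopes, with observation on any union of initial elements, accuracy $\tau$ is reached with $N^{1+o(1)}\log^2(1/\tau)$ operations. The same holds for a standard discretization of the heat equation.
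\end{abstract}

\begin{keywords}
optimal control, control constraints, discontinuous Petrov--Galerkin method, Stokes equations, multilevel methods, complexity.
\end{keywords}

\begin{AMS}
49M25, 65K15, 65N30, 65N55, 65Y20.
\end{AMS}

\section{Introduction}\label{sec:intro}

F\"uhrer and Fuica \cite{FF} introduced a general framework for discretizing control constrained linear quadratic problems by the discontinuous Petrov--Galerkin (DPG) method, with the Poisson and Stokes equations as examples. They prove error estimates for the nonlinear discrete problem and solve it by an active set strategy. We ask how much more expensive this problem is than its state equation. For a fixed regularization parameter $\alpha$ the answer is a constant factor per digit, since the accelerated projected gradient method needs $\mathcal{O}(\alpha^{-1/2})$ state solves per digit. A mesh of size $h$, however, resolves parameters down to $\alpha\eqsim h^4$; see \cite{LLSY}. With $N$ elements in dimension $d$, the resulting work is $N^{1+2/d}$.

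Without constraints, solvers that are robust in $\alpha$ are known for the Poisson equation \cite{SSZ}, the Stokes equations \cite{Zul}, and limited observation \cite{MNN}. With constraints, most of the literature concerns the linear systems of a single active set \cite{HIK} or interior point step. We refer to \cite{HS,PST} for block preconditioners and to \cite{AKR,HH} for recent developments. The multigrid preconditioners of \cite{DP,DS}, which go back to \cite{Hack}, rely only on smoothing and approximation properties, but their coarsest mesh has to be fine in relation to $\alpha$. For the full nonlinear problem, nearly linear time algorithms exist when the quadratic form is a graph Laplacian \cite{CPW} or when the problem has small treewidth \cite{DLY}. Neither structure is present here.

The generality of \cite{FF} brings a further difficulty. Let $S$ map the control to the observed state. For the fully observed Poisson equation, $\|S\,\cdot\,\|$ is a negative Sobolev norm. For the Stokes equations, $S$ annihilates all gradients. If the Poisson equation is observed only in $\omega\subset\Omega$, then $S$ annihilates $\Delta\phi$ for every test function $\phi$ supported outside $\overline\omega$. In these cases no Sobolev norm is equivalent to $\|S\,\cdot\,\|$.

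We show that such an equivalence is not needed. If the adjoint state is $H^2$-regular and the discretization is second order consistent, then for $h^4\le\alpha\le1$ each digit of the discrete optimal control costs as much as
\[
\exp\big(C(\log N)^{2/3}\big)=N^{o(1)}
\]
state solves (Theorem \ref{thm:main}). The controls are piecewise constant and the meshes are uniformly refined. The constant does not depend on $\alpha$, the desired state, the bounds, or the active set. To our knowledge, no almost linear bound that is uniform in this range of $\alpha$ was known for constrained Stokes control or under partial observation. This is a complexity result in exact arithmetic. The constants are large, and we report no numerical experiments.

The algorithm is a recursion of accelerated proximal steps, in the spirit of algebraic multilevel iterations \cite{AV}. The idea of alternating such steps with a compression of the nonlinearity and with iterative refinement is due to Chen, Peng, and Wang \cite{CPW}, who compress convex functions of one variable. In our setting one variable per coarse cell, the mass of the control, gives only first order accuracy. Second order also requires the position of the mass. The admissible positions form polygons with many vertices, and rounding them would create errors that low frequencies amplify. The main new ingredient is a compression that keeps these polygons exact and never reads all their vertices (Lemmas \ref{lem:merge} and \ref{lem:compress}). It distorts capacities and costs, and a primal-dual correction removes both distortions (Lemma \ref{lem:correct}).

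Section \ref{sec:prelim} fixes notation and proves the geometric lemma. Section \ref{sec:ocp} states the control problem and the main theorem, which is proved in section \ref{sec:solver}. Section \ref{sec:examples} verifies the assumptions for the Poisson, Stokes, and heat equations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and meshes}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a fixed conforming simplicial mesh $\T_1$, whose elements we call \emph{macro elements}. For $H=2^{-i}$, the mesh $\T_H$ results from $i$ uniform red refinements \cite{Bey}. These meshes are nested and shape regular, with element diameters comparable to $H$. The finest mesh size is $h=2^{-\ell}$ with $\ell\ge1$, and $N:=\#\T_h\eqsim h^{-d}$. We write $\PP^k(\T_H)$ for the piecewise polynomials of degree at most $k$, and $\pi_k$ for the $L^2$-projection onto them. The solver uses the parameters
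\begin{equation}\label{eq:KJ}
K:=2^{\lceil \ell^{2/3}\rceil},\qquad J:=\big\lfloor \ell/\lceil \ell^{2/3}\rceil\big\rfloor,\qquad h_j:=K^jh .
\end{equation}
They satisfy $1\le J\le\ell^{1/3}$ and $K^{-1}<h_J\le1$.

Norms without subscript are those of $L^2$ or of the observation space. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product, and $|\cdot|_\infty$ for the maximum norm. Generic constants $C$, including exponents and the constants hidden in $\lesssim$, depend only on $\T_1$ and on the quantities $n$ and $C_0$ of section \ref{sec:ocp}. An \emph{operation} is an arithmetic operation, a comparison, or a memory access, performed on exact real numbers.

\subsection{Convex polygons}\label{sec:polygons}

A \emph{polygon} is the convex hull of a finite nonempty subset of $\R^2$, so points and segments are included. Polygons are stored implicitly. A polygon of depth $0$ is a point. A polygon of depth $i+1$ is a list of at most $K^C$ entries, in counterclockwise order. Each entry is either a vertex or a pointer to a run of consecutive vertices of a polygon of depth at most $i$.

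Only depths up to $2J$ will occur. Since $K^J\le 2^\ell$, such a polygon has at most $2^{C\ell}$ vertices, and the vertex with a given index is found with $\mathcal{O}(\ell)$ operations. By binary search \cite{CD,Edel}, $C\ell^C$ operations then suffice to find an extreme vertex, to intersect with a line or a half-plane, to find a nearest point, or to write a point of the polygon as a convex combination of three vertices. Intersection with a half-plane increases the depth by at most one.

For a polygon $P$, let $\mathfrak{h}_P(\theta):=\max_{\xi\in P}\theta\cdot\xi$ be its support function, and define the pyramid
\[
\widehat P:=\{t(1,\xi): 0\le t\le1,\ \xi\in P\}\subset\R^3 .
\]
The next lemma replaces a Minkowski sum of many pyramids by a few pyramids. Joining hulls along common tangents is classical \cite{OvL}. The point here is that the tangent points capture everything that the joint hull misses.

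\begin{lemma}[merging]\label{lem:merge}
Let $P_1,\dots,P_\nu$, $1\le\nu\le K^2$, be polygons of depth less than $2J$. Assume that any two are strictly separated by a horizontal or vertical line, or that all are segments or points. Put $\mathcal{Z}:=\widehat P_1+\dots+\widehat P_\nu$ and $P^{(0)}:=\conv\bigcup_iP_i$. With $(K\ell)^C$ operations one can construct $P^{(0)}$ and polygons $P^{(k)}\subset P^{(0)}$, for $k=1,2,4,\ldots\le\nu$, such that
\begin{equation}\label{eq:merge}
\widehat P^{(0)}\subset\mathcal{Z},\qquad k\widehat P^{(k)}\subset\mathcal{Z},\qquad
\mathcal{Z}\subset\bigcup_{k\ge1}\big(\widehat P^{(0)}+2k\widehat P^{(k)}\big).
\end{equation}
The depth increases by at most one. At the same cost, any point of $\widehat P^{(0)}$ or $k\widehat P^{(k)}$ can be written as a sum of points of $\widehat P_1,\dots,\widehat P_\nu$.
\end{lemma}
\begin{proof}
\emph{Step 1.} (tangent points). We construct polygons $P_i'\subset P_i$ with at most $2\nu$ vertices such that, for all $\theta\in\R^2$ and $j\ne i$,
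\begin{equation}\label{eq:tangent}
\mathfrak{h}_{P_i}(\theta)\ge\mathfrak{h}_{P_j}(\theta)\quad\Longrightarrow\quad \mathfrak{h}_{P_i'}(\theta)\ge\mathfrak{h}_{P_j}(\theta).
\end{equation}
For segments take $P_i'=P_i$. In the separated case fix $i\neq j$. After a rigid motion, $P_i\subset\{\xi_1>0\}$ and $P_j\subset\{\xi_1<0\}$. For $\theta_s=(s,1)$, the function $\mathfrak{h}_{P_i}(\theta_s)$ increases strictly in $s$ and $\mathfrak{h}_{P_j}(\theta_s)$ decreases strictly. They agree at exactly one value $s_0$, which is found by binary search over the edge slopes. Let the vertex $\xi\in P_i$ attain $\mathfrak{h}_{P_i}(\theta_{s_0})$. The hypothesis in \eqref{eq:tangent} means $s\ge s_0$, and then
\[
\theta_s\cdot\xi\ge\theta_{s_0}\cdot\xi=\mathfrak{h}_{P_j}(\theta_{s_0})\ge\mathfrak{h}_{P_j}(\theta_s).
\]
The directions $(s,-1)$ yield a second vertex, and for horizontal directions any point of $P_i$ will do. Let $P_i'$ be the hull of these vertices, for all $j\ne i$, and of one arbitrary vertex of $P_i$.

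\emph{Step 2.} (inclusions). Put $\mathcal{Z}':=\sum_i\widehat P_i'\subset\mathcal{Z}$ and $P^{(k)}:=\{\xi: k(1,\xi)\in\mathcal{Z}'\}$. The first two inclusions in \eqref{eq:merge} are immediate. The support function of $\widehat P$ at $(a,\theta)\in\R\times\R^2$ is $(a+\mathfrak{h}_P(\theta))_+$. Given $\theta$, number the polygons so that $\mathfrak{h}_{P_i}(\theta)$ is nonincreasing in $i$. Then $\mathfrak{h}_{P_{i+1}}(\theta)\le\mathfrak{h}_{P_i'}(\theta)$ by \eqref{eq:tangent}, and hence
\[
\sum_i(a+\mathfrak{h}_{P_i}(\theta))_+\le(a+\mathfrak{h}_{P^{(0)}}(\theta))_++\sum_i(a+\mathfrak{h}_{P_i'}(\theta))_+ .
\]
This shows $\mathcal{Z}\subset\widehat P^{(0)}+\mathcal{Z}'$. Now let $t(1,\xi)\in\mathcal{Z}'$ with $0<t\le\nu$. If $t<1$, then $\xi\in\conv\bigcup_iP_i'=P^{(1)}$. If $k\le t<2k$, then $\xi\in P^{(k)}$, because $\mathcal{Z}'$ is convex and contains $0$. This proves the third inclusion.

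\emph{Step 3.} (cost). In the separated case, the directions of equality from Step 1 cut the unit circle into $\mathcal{O}(\nu^2)$ arcs. On each arc a single $P_i$ has the largest support function, and it contributes one run of vertices to $P^{(0)}$. For segments, $P^{(0)}$ is computed explicitly.

The support function of $P^{(k)}$ is the mean of the $k$ largest values $\mathfrak{h}_{P_i'}(\theta)$. It is linear on each of the $\mathcal{O}(\nu^4)$ arcs on which the vertices of all $P_i'$ keep their order in direction $\theta$. Thus $P^{(k)}$ has $\mathcal{O}(\nu^4)$ vertices, and each is an explicitly known mean of $k$ points from different $P_i$. To decompose a point of $\widehat P^{(0)}$ or $k\widehat P^{(k)}$, write its base point as a convex combination of three vertices and collect the contributions of each $P_i$.
\end{proof}

\section{The optimal control problem}\label{sec:ocp}

\subsection{Problem formulation}

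We work in the framework of \cite{FF} with $U=L^2(\Omega)^n$. Let $Y,V,\mathcal{Y}$ be Hilbert spaces, and let $b:Y\times V\to\R$ be a bounded bilinear form that induces an isomorphism $B:Y\to V'$. Let $D:U\to V'$ and $O:Y\to\mathcal{Y}$ be bounded and linear. The spaces $Y$ and $V$ may depend on the mesh, but the \emph{control-to-observation map} $S:=OB^{-1}D$ does not.

Given discrete spaces $Y_H\subset Y$ and $V_H\subset V$ on $\T_H$ that admit a Fortin operator, the DPG solution $(\mathsf{y}_H,\varepsilon_H)\in Y_H\times V_H$ for the load $\mathsf{u}\in U$ satisfies
\begin{equation}\label{eq:dpg}
(\varepsilon_H,v_H)_V+b(\mathsf{y}_H,v_H)=\langle D\mathsf{u},v_H\rangle_{V',V},\qquad b(w_H,\varepsilon_H)=0
\end{equation}
for all $(w_H,v_H)\in Y_H\times V_H$. We set $S_H\mathsf{u}:=O\mathsf{y}_H$ and regard $S_H$ as an operator on $\PP^1(\T_H)^n$. Applying $S_H^*S_H$ takes one solve of \eqref{eq:dpg} and one adjoint (DPG*) solve with the same matrix.

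Let $\mathsf{y}_d\in\mathcal{Y}$, and let $\texttt{a},\texttt{b}\in\PP^0(\T_h)^n$ satisfy $\texttt{a}\le\texttt{b}$ componentwise. The discrete problem is to minimize
\begin{equation}\label{eq:ocp}
j_h(\mathsf{u}):=\frac12\|S_h\mathsf{u}-\mathsf{y}_d\|^2+\frac\alpha2\|\mathsf{u}\|^2
\quad\text{over}\quad U_{ad,h}:=\{\mathsf{u}\in\PP^0(\T_h)^n:\texttt{a}\le\mathsf{u}\le\texttt{b}\}.
\end{equation}
For $\alpha>0$ it has a unique solution $\bar{\mathsf{u}}_h$. Controls acting on a subdomain are included by setting $\texttt{a}=\texttt{b}=0$ elsewhere.

\subsection{Assumptions and main result}

We assume that there are $C_0,W\ge1$ such that the following holds for all meshes $\T_H$ with $h\le H\le1$.
\begin{itemize}
\item[(A1)] \emph{Smoothing.} For all $\mathsf{u}\in U$,
\[
\|S\mathsf{u}\|\le C_0\sup\{(\mathsf{u},p)_{L^2(\Omega)}:\|p\|_{H^2(\Omega)}\le1\}.
\]
\item[(A2)] \emph{Consistency.} For all $\mathsf{u}\in\PP^1(\T_H)^n$,
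\[
\|S_H\mathsf{u}\|\le C_0\big(\|S\mathsf{u}\|+\ell H^2\|\mathsf{u}\|\big),\qquad \|S\mathsf{u}\|\le C_0\big(\|S_H\mathsf{u}\|+\ell H^2\|\mathsf{u}\|\big).
\]
\item[(A3)] \emph{Work.} The operator $S_H^*S_H$ can be applied with $WH^{-d}$ operations.
\end{itemize}
Assumption (A1) holds whenever $S^*$ maps $\mathcal{Y}$ boundedly into $H^2(\Omega)^n$. It is only an upper bound, so $S$ may have a large kernel. Assumption (A2) is needed down to the initial mesh, where the DPG method is already stable.

\begin{theorem}[complexity]\label{thm:main}
Let $S$ and $S_H$ be linear operators that satisfy \textnormal{(A1)--(A3)}, and let $h^4\le\alpha\le1$ and $0<\tau\le1/2$. There is a deterministic algorithm that, given $C_0$, $\texttt{a}$, $\texttt{b}$, and $S_h^*\mathsf{y}_d$, computes $\mathsf{u}\in U_{ad,h}$ with
\[
\|\mathsf{u}-\bar{\mathsf{u}}_h\|\le\tau\|\texttt{b}-\texttt{a}\|
\]
using at most $WN\exp\big(C(\log N)^{2/3}\big)\log(1/\tau)$ operations. The constant $C$ depends only on $\T_1$, $n$, and $C_0$.
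\end{theorem}

\begin{remark}[smaller parameters]
Let $0\le\alpha<h^4$, let $\bar{\mathsf{u}}_h$ be a minimizer of \eqref{eq:ocp}, and let $\mathsf{u}'$ be the minimizer for the parameter $h^4$. Comparing the two functionals gives
\[
\tfrac12\|S_h(\mathsf{u}'-\bar{\mathsf{u}}_h)\|^2\le j_h(\mathsf{u}')-j_h(\bar{\mathsf{u}}_h)\le\tfrac12h^4\|\bar{\mathsf{u}}_h\|^2 .
\]
Theorem \ref{thm:main} therefore yields the observed optimal state up to $\mathcal{O}(h^2)$ in this range too. We make no claim about higher accuracy there. Indeed, (A1) and (A2) allow $S=0$ with $h^{-2}S_h$ an arbitrary contraction, and then \eqref{eq:ocp} is a general box constrained quadratic program with condition number up to $1+h^4/\alpha$.
\end{remark}

\section{The multilevel solver}\label{sec:solver}

Throughout this section we assume (A1)--(A3).

\subsection{Moments}\label{sec:moments}

In each macro element we use affine coordinates $\xi$ that map it onto the unit simplex. The centroids of the elements of $\T_h$ then have coordinates in $\frac{h}{d+1}\mathbb{Z}$. A \emph{sheet} consists of a macro element, a component $i\in\{1,\dots,n\}$ and, if $d=3$, a value $\xi_3\in\frac h4\mathbb{Z}\cap(0,1)$. It carries an affine parametrization $\Phi:\R^2\to\R^d$ by $(\xi_1,\xi_2)$. There are $\mathcal{O}(h^{2-d})$ sheets. Through the centroid of $T$, every degree of freedom $(T,i)$ of the control defines a point $\xi_T\in[0,1)^2$ on exactly one sheet.

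For $0\le j\le J$, partition $[0,1)^2$ into half-open squares of side $h_j$. A \emph{cell} $c$ of level $j$ is a sheet together with such a square $Q_c$ for which $\Phi(Q_c)$ meets the macro element. There are $\mathcal{O}(NK^{-2j})$ cells of level $j$. For $j<J$ each has a parent of level $j+1$, and each parent has at most $K^2$ children. With $\xi_c$ the center of $Q_c$, the \emph{moment} of a unit mass at $\xi$ is
\[
\iota_c(\xi):=\big(1,(\xi-\xi_c)/h_j\big)\in\R^3 .
\]
For a child $c$ of $c^+$, let $R_c:\R^3\to\R^3$ be the linear map with $R_c\iota_c(\xi)=\iota_{c^+}(\xi)$ for all $\xi$. Its norm is at most $2$, and $R_cv=v/K$ if the first coordinate of $v$ vanishes.

Let $X_j$ be the space of families $m=(m_c)$ of vectors in $\R^3$, indexed by the cells of level $j$. Define $R_j:X_j\to X_{j+1}$ by summing $R_cm_c$ over the children of each parent. Then $|R_jm|\le2K|m|$.

Next we turn moments into loads. For an affine function $p:\R^d\to\R^n$, let $m_c[p]$ be linear in $m_c$ and given by $\iota_c(\xi)[p]=p_i(\Phi(\xi))$, where $i$ is the component of the sheet. Note that $(R_cm_c)[p]=m_c[p]$. Choose $T_c\in\T_{h_j}$ whose closure meets $\Phi(Q_c)$. Let $\mathsf{u}_c(m_c)$ be the function that is affine on $T_c$, vanishes elsewhere, and satisfies $(\mathsf{u}_c(m_c),p)_{L^2(\Omega)}=m_c[p]$ for all affine $p$. We set
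\[
E_jm:=\sum_c\mathsf{u}_c(m_c),\qquad A_j:=\ell^{-1}h^{d/2-2}S_{h_j}E_j,\qquad A_{J+1}R_J:=0 .
\]
By (A3), the operator $A_j^*A_j$ can be applied with $\mathcal{O}(WNK^{-2j})$ operations.

\begin{lemma}[comparison of levels]\label{lem:levels}
For $0\le j\le J$ and $m\in X_j$ we have $\|A_jm\|\lesssim h^{-2}|m|$ and
\[
\|A_jm\|\lesssim\|A_{j+1}R_jm\|+K^{j+2}|m|,\qquad \|A_{j+1}R_jm\|\lesssim\|A_jm\|+K^{j+2}|m| .
\]
\end{lemma}
\begin{proof}
By scaling, $\|\mathsf{u}_c(m_c)\|^2\lesssim h_j^{-d}|m_c|^2$. Each element of $\T_{h_j}$ is chosen by $\mathcal{O}((h_j/h)^{d-2})$ cells. Therefore
\begin{equation}\label{eq:load}
\|E_jm\|\lesssim h^{1-d/2}h_j^{-1}|m| .
\end{equation}
Since $\|S_H\|\lesssim\ell$, it follows that $\|A_jm\|\lesssim(hh_j)^{-1}|m|$. This is the first claim. It also settles $j=J$, because $(hh_J)^{-1}=K^Jh_J^{-2}\le K^{J+2}$.

Let $j<J$. For $T\in\T_{h_{j+1}}$, let $m^T$ be the restriction of $m$ to the cells whose parent $c^+$ has $T_{c^+}=T$, and put $w_T:=E_jm^T-E_{j+1}R_jm^T$. The function $w_T$ is orthogonal to affine functions. It is supported in a ball of radius $Ch_{j+1}$ around $T$, and these balls have bounded overlap. By \eqref{eq:load} on both levels, $\|w_T\|\lesssim h^{1-d/2}h_j^{-1}|m^T|$. Extend the test function in (A1) to $H^2(\R^d)^n$ and apply the Bramble--Hilbert lemma on each ball. This gives
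\[
\|S(E_jm-E_{j+1}R_jm)\|\lesssim h_{j+1}^2h^{1-d/2}h_j^{-1}|m|=h^{2-d/2}K^{j+2}|m| .
\]
By \eqref{eq:load}, the same bound holds for $h_j^2\|E_jm\|$ and for $h_{j+1}^2\|E_{j+1}R_jm\|$. Both inequalities now follow from (A2) on the two meshes.
\end{proof}

\subsection{Blocks and level problems}

A \emph{block} in a cell $c$ of level $j$ is a subset of $\R^3$ of one of two kinds:
\begin{itemize}
\item a \emph{pyramid} $\{\sigma t\,\iota_c(\xi):0\le t\le\mu,\ \xi\in P\}$, where $\sigma=\pm1$, $\mu\ge0$, and $P\subset Q_c$ is a polygon of depth at most $2j$;
\item a possibly degenerate \emph{triangle} $\conv\{0,v,v'\}\subset\{0\}\times\R^2$.
\end{itemize}
A pyramid describes a limited mass that may be placed anywhere in $P$. A triangle describes dipoles.

Suppose that every cell of level $j$ carries $\beta$ blocks, numbered from $1$ to $\beta$, and let $\BB$ be the product of all of them. Then $\BB$ is convex and compact, and contains $0$. For $x$ in the ambient space of $\BB$, let $\Sigma x\in X_j$ be obtained by adding the $\beta$ entries in each cell, so that $|\Sigma x|^2\le\beta|x|^2$. A \emph{problem of level $j$} is to minimize
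\begin{equation}\label{eq:level}
G(x):=\tfrac12a_j(x)+\langle g,x\rangle\ \text{ over }\BB,\qquad a_j(x):=\|A_{j+1}R_j\Sigma x\|^2+L|x|^2,
\end{equation}
where $L\ge\beta K^{2j+4}$. It has \emph{size} $Z$ if $N$, $\beta$, $L$, $|g|$, and $\max_{x\in\BB}|x|$ are at most $Z$. To \emph{solve} it means to compute a point of $\BB$ within distance $1/Z$ of the minimizer.

\begin{lemma}[coarsest level]\label{lem:coarsest}
A problem of level $J$ and size $Z$ can be solved with $C\beta NK^{-2J}\log^CZ$ operations.
\end{lemma}
\begin{proof}
Since $A_{J+1}R_J=0$, the problem is a Euclidean projection onto each block. For a triangle this is explicit. For a pyramid and a fixed value of $t$, it is a nearest point query in $P$. The resulting squared distance is convex in $t$ with Lipschitz constant at most $Z^C$. Ternary search finds its minimum up to any fixed negative power of $Z$ in $\mathcal{O}(\log Z)$ steps. Strong convexity turns this into a bound for the distance to the minimizer.
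\end{proof}

\subsection{Acceleration}

We use Nesterov's method \cite{Nes} in the metric $a_j$, with inexact steps. The standard argument is included for completeness.

\begin{lemma}[acceleration]\label{lem:accel}
Let $\BB$ and $a_j$ be as in \eqref{eq:level}. Let $F(x)=\frac12a(x)+\langle g,x\rangle$ with a quadratic form $a$ such that $a\le C_1a_j\le\kappa a$ on the span of $\BB$, where $1\le C_1\lesssim1$. Let $Z$ bound $N$, $\beta$, $L$, $\kappa$, $|g|$, and $\max_{x\in\BB}|x|$. Then a point of $\BB$ within distance $1/Z$ of the minimizer $x^*$ of $F$ over $\BB$ is obtained in $\mathcal{O}(\sqrt\kappa\log Z)$ steps. Each step evaluates the gradients of $F$ and $a_j$ and solves one problem of level $j$ and size $Z^C$.
\end{lemma}
\begin{proof}
Write $\|x\|_*^2:=C_1a_j(x)$ and $\vartheta:=1/\lceil\sqrt\kappa\,\rceil$. Starting from $x=v=0$, iterate
\begin{gather*}
y=\frac{x+\vartheta v}{1+\vartheta},\qquad
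x^+=\operatorname*{argmin}_{w\in\BB}\Big(\langle\nabla F(y),w\rangle+\tfrac12\|w-y\|_*^2\Big),\qquad
v^+=x+\frac{x^+-x}{\vartheta}.
\end{gather*}
After division by $C_1$, the middle step is a problem of level $j$. For every $w\in\BB$,
\[
F(x^+)\le F(w)+\tfrac12(1-\vartheta^2)\|w-y\|_*^2-\tfrac12\|w-x^+\|_*^2 .
\]
Choose $w=(1-\vartheta)x+\vartheta x^*$. Then
\begin{gather*}
F(w)\le(1-\vartheta)F(x)+\vartheta F(x^*)-\tfrac12\vartheta^3(1-\vartheta)\|x-x^*\|_*^2,\\
w-x^+=\vartheta(x^*-v^+),\qquad w-y=\vartheta\,\frac{\vartheta(x^*-x)+(x^*-v)}{1+\vartheta}.
\end{gather*}
By convexity of $\|\cdot\|_*^2$, the quantity $\mathcal{V}:=F(x)-F(x^*)+\frac12\vartheta^2\|v-x^*\|_*^2$ satisfies $\mathcal{V}^+\le(1-\vartheta)\mathcal{V}$.

All iterates are bounded by $Z^C$. Replacing $x^+$ by a point of $\BB$ at distance at most $\eta$ therefore changes $\mathcal{V}^+$ by at most $Z^C\eta$. After $k$ steps, $\mathcal{V}\le Z^C((1-\vartheta)^k+\eta)$. Since $|x-x^*|^2\le2\kappa\mathcal{V}$, it suffices to take for $\eta$ a sufficiently large negative power of $Z$.
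\end{proof}

\subsection{Compression}

The next lemma describes the variations of a feasible point by blocks of the next level. The number of cells falls by a factor of about $K^2$, while the number of blocks per cell grows only polylogarithmically. We fix $\delta:=1/64$.

\begin{lemma}[compression]\label{lem:compress}
Let $j<J$, let $\BB$, $\beta$, $L$ be as in \eqref{eq:level}, and let $x\in\BB$. For a vector $\varphi$ define
\[
\chi(e):=\langle\varphi,e\rangle+\tfrac12L|e|^2,\qquad \gamma:=-\min_{e\in\BB-x}\chi(e)\ge0 .
\]
Let $Z$ bound $N$, $\beta$, $L$, $|\varphi|$, and $\max_{x'\in\BB}|x'|$, and let $0<\eta\le1/Z$. There is an integer $M\lesssim\log^3(1/\eta)$, depending only on $Z$, $\eta$, and $K$, with the following property. One can construct a product $\BB^+$ of blocks of level $j+1$, with $M\beta$ blocks per cell, and a vector $g^+$, both bounded by $\eta^{-C}$, such that
\[
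\chi^+(y):=\langle g^+,y\rangle+\frac{ML}{2K^2}|y|^2\qquad\text{and}\qquad\Lambda:=512M
\]
satisfy:
\begin{itemize}
\item[\textnormal{(a)}] For every $y\in\BB^+$ one can compute $e\in\BB-x$ with $R_j\Sigma e=\Sigma y$ and $\chi(e)\le\chi^+(y)$.
\item[\textnormal{(b)}] For every $e\in\BB-x$ there exists $y\in\BB^+$ with
\[
|\Lambda\Sigma y-R_j\Sigma e|\le Z^C\eta,\qquad \Lambda\chi^+(y)\le(1+\delta)\chi(e)+\gamma/16+Z^C\eta .
\]
\end{itemize}
The construction and the computation in \textnormal{(a)} take $\beta NK^{-2j}(K\log(1/\eta))^C$ operations.
\end{lemma}
\begin{proof}
The function $\chi$ is a sum of terms $\chi_b(e_b)=\langle\varphi_b,e_b\rangle+\frac12L|e_b|^2$ over the blocks $B_b$. Put $D_b:=B_b-x_b$ and $\gamma_b:=-\min_{D_b}\chi_b$, so that $\gamma=\sum_b\gamma_b$.

\emph{Step 1.} (splitting). Let $B_b$ be a pyramid in the cell $c$, and write $x_b=\sigma t_0\iota_c(\xi_0)$ with $\xi_0\in P$. Mass can be added, removed, or moved. Accordingly, $D_b$ contains the convex sets
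\begin{gather*}
D_b^{\rm add}:=\{\sigma t\iota_c(\xi):0\le t\le\mu-t_0,\ \xi\in P\},\qquad
D_b^{\rm rem}:=\{-\sigma t\iota_c(\xi_0):0\le t\le t_0\},\\
D_b^{\rm mov}:=\sigma t_0\big(\iota_c(P)-\iota_c(\xi_0)\big)\subset\{0\}\times\R^2 ,
\end{gather*}
each of which contains $0$. For a triangle put $D_b^{\rm mov}:=D_b$ and $D_b^{\rm add}:=D_b^{\rm rem}:=\{0\}$. Every $e_b\in D_b$ splits as
\begin{equation}\label{eq:split}
e_b=e_b'+e_b'',\qquad e_b'\in D_b^{\rm add}\cup D_b^{\rm rem},\quad e_b''\in D_b^{\rm mov},\qquad |e_b'|^2+|e_b''|^2\le3|e_b|^2 .
\end{equation}
Indeed, if $x_b+e_b=\sigma t\iota_c(\xi)$, take $e_b''=\sigma\min\{t,t_0\}(\iota_c(\xi)-\iota_c(\xi_0))$. The norm bound holds because $e_b'$ and $e_b$ have the same first coordinate, and the last two coordinates of $\iota_c$ are at most $1/2$ in modulus on $Q_c$.

For $v\in D_b$, the inequality $\chi_b(v)\ge-\gamma_b$ gives $|\langle\varphi_b,v\rangle|\le\langle\varphi_b,v\rangle+2\gamma_b+L|v|^2$. Hence
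\begin{equation}\label{eq:abs}
|\langle\varphi_b,e_b'\rangle|+|\langle\varphi_b,e_b''\rangle|\le\langle\varphi_b,e_b\rangle+4\gamma_b+3L|e_b|^2 .
\end{equation}

\emph{Step 2.} (pieces). A \emph{label} consists of
\begin{itemize}
\item a kind $\star\in\{\mathrm{add},\mathrm{rem},\mathrm{mov}\}$;
\item a face $f$ of the cube $[-1,1]^3$;
\item a radius $\rho=2^i\eta\le Z$, with $i\in\mathbb{N}_0$;
\item a number $s\in\{0\}\cup\{\pm(1+\delta)^i\eta:i\in\mathbb{N}_0\}$, with $|s|\le2Z$.
\end{itemize}
There are $\mathcal{O}(\log^2(1/\eta))$ labels. The \emph{price} of a label is $\varpi:=s+\frac32L\rho$. For each block and each label, the \emph{piece} is the convex hull of $0$ and the set
\begin{equation}\label{eq:base}
\{v\in D_b^\star\cap\rho f:\ \langle\varphi_b,v\rangle\le s\rho\}.
\end{equation}
On \eqref{eq:base} we have $|v|_\infty=\rho$ and $|v|^2\le3\rho^2$. By convexity,
\begin{equation}\label{eq:price}
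\chi_b(v)\le\varpi|v|_\infty\quad\text{for all $v$ in the piece.}
\end{equation}
For the first two kinds, the set \eqref{eq:base} is empty or equals $\pm\rho\,\iota_c(P')$ for a polygon $P'\subset Q_c$. The sign is determined by $f$, and $P'$ is the intersection of $P$ or $\{\xi_0\}$ with a half-plane. For the third kind, \eqref{eq:base} is empty or a segment in $\rho f\cap(\{0\}\times\R^2)$.

\emph{Step 3.} (merging). Fix a cell $c^+$ of level $j+1$, a block number in $\{1,\dots,\beta\}$, and a label. We call such a triple a \emph{group}. Each child $c$ of $c^+$ has one piece in the group. Let $\mathcal{Z}$ be the Minkowski sum of their images under the maps $R_c$.

Up to a linear isomorphism of $\R^3$, Lemma \ref{lem:merge} applies to $\mathcal{Z}$. For the first two kinds, the polygons lie in different half-open squares and are therefore strictly separated. For the third kind, they are segments on a common line. We obtain at most $2+2\log_2K$ blocks in $c^+$. All are contained in $\mathcal{Z}$, and for every $w\in\mathcal{Z}$ the vector $w/2$ is a sum of two points from two different ones. The depth of the polygons has increased by at most two.

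The set $\mathcal{Z}$ lies in the cone over $f$, on which $|\cdot|_\infty$ is linear. On the pieces, $|R_cv|_\infty$ equals $|v|_\infty$ for the first two kinds and $|v|_\infty/K$ for the third. Hence there is a linear functional $\psi$ with $\psi(R_cv)=|v|_\infty$ on all pieces of the group.

Let $M$ be the number of labels times $2+2\log_2K$. Let $\BB^+$ be the product of all blocks just obtained, each multiplied by $1/M$, padded with trivial blocks. On the blocks of a group, let $g^+$ represent the functional $\varpi\psi$. The bounds on $\BB^+$ and $g^+$ and the operation count follow from section \ref{sec:polygons}.

\emph{Step 4.} (proof of (a)). Let $y\in\BB^+$. By Lemma \ref{lem:merge}, $M$ times any entry of $y$ can be written as $\sum_cR_cv_c$, with $v_c$ in the pieces of the corresponding group. In this way every block $b$ of level $j$ receives $M$ vectors in $D_b$. Let $e_b\in D_b$ be their mean. Then $R_j\Sigma e=\Sigma y$. Convexity of $\chi_b$ and \eqref{eq:price} give $\chi(e)\le\langle g^+,y\rangle\le\chi^+(y)$.

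\emph{Step 5.} (proof of (b)). Split $e$ as in \eqref{eq:split}. Discard the parts $v\in\{e_b',e_b''\}$ with $|v|_\infty<256\eta$. This changes all sums below by at most $Z^C\eta$. To each remaining part $v$ assign the following label: its kind, a face that contains $v/|v|_\infty$, the radius with $|v|_\infty/256\le\rho<|v|_\infty/128$, and the least admissible $s\ge\langle\varphi_b,v\rangle/|v|_\infty$. Then $v/256$ lies in the corresponding piece, and
\[
\varpi|v|_\infty\le\langle\varphi_b,v\rangle+\delta|\langle\varphi_b,v\rangle|+\eta|v|_\infty+\tfrac3{256}L|v|^2 .
\]

Each child contributes at most one part $v_c$ to a given group, so $w:=\sum_cR_cv_c/256\in\mathcal{Z}$. Split $w/2$ into two points as in Step 3, divide them by $M$, and set the other entries of the group to zero. This defines $y\in\BB^+$ with $|\Lambda\Sigma y-R_j\Sigma e|\le Z^C\eta$. Summing over the retained parts and using \eqref{eq:split} and \eqref{eq:abs}, we obtain
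\[
\Lambda\langle g^+,y\rangle=\sum_v\varpi|v|_\infty\le(1+\delta)\langle\varphi,e\rangle+4\delta\gamma+\big(3\delta+\tfrac9{256}\big)L|e|^2+Z^C\eta .
\]
In each group, the maximum norms of the two entries add up to at most $\Lambda^{-1}\sum_c|v_c|$. By the Cauchy--Schwarz inequality and \eqref{eq:split}, $|y|^2\le9K^2\Lambda^{-2}|e|^2$. Thus the quadratic part of $\Lambda\chi^+(y)$ is at most $\frac9{1024}L|e|^2$. Since $4\delta=\frac1{16}$ and $3\delta+\frac9{256}+\frac9{1024}\le\frac12$, statement (b) follows.
\end{proof}

\subsection{Primal-dual correction}

The compression distorts capacities by the factor $\Lambda$ and costs by the factor $1+\delta$. The second distortion is measured relative to a current approximation of the dual variable. We now show that the compressed problem always improves either the primal or the dual approximation.

\begin{lemma}[reduction to the next level]\label{lem:correct}
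A problem of level $j<J$ and size $Z$, with $\beta$ blocks per cell, can be solved by solving $\mathcal{O}(K^2\log^5Z)$ problems of level $j+1$. These have size $Z^C$ and $\mathcal{O}(\beta\log^3Z)$ blocks per cell. The remaining work is at most $W\beta NK^{-2j}(K\log Z)^C$.
\end{lemma}
\begin{proof}
\emph{Step 1.} (duality gap). Write $A:=A_{j+1}$ and $\mathcal{A}:=AR_j\Sigma$. For $z\in\mathcal{Y}$ put
\[
\mathcal{D}(z):=\min_{x'\in\BB}\Big((z,\mathcal{A}x')_{\mathcal{Y}}+\tfrac12L|x'|^2+\langle g,x'\rangle\Big)-\tfrac12\|z\|^2\le\min_{\BB}G .
\]
Given $x\in\BB$ and $z$, let $r:=\mathcal{A}x-z$ and $\varphi:=\mathcal{A}^*z+g+Lx$, and define $\chi$ and $\gamma$ as in Lemma \ref{lem:compress}. A direct computation shows that
\begin{align}
\gap(x,z)&:=G(x)-\mathcal{D}(z)=\tfrac12\|r\|^2+\gamma,\label{eq:gap}\\
G(x+e)-G(x)&=(r,\mathcal{A}e)_{\mathcal{Y}}+\tfrac12\|\mathcal{A}e\|^2+\chi(e).\label{eq:increment}
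\end{align}

We maintain $x$, $z$, and a number $\Gamma\ge\gap(x,z)$, starting from $x=0$, $z=0$, and $\Gamma=Z^2$. We stop when $\Gamma\le\frac12Z^{-2}$. Since $L\ge1$, the point $x$ then solves the problem. The vector $z$ stays in the range of $A$ and is stored through a preimage, so only $A^*A$ is ever applied. By \eqref{eq:gap}, $\|z\|$ and $|\varphi|$ remain bounded by $Z^C$.

\emph{Step 2.} (the compressed problem). Apply Lemma \ref{lem:compress} with the bound $Z^C$ and with $\eta$ a sufficiently large negative power of $Z$. Then $M$ and $\Lambda$ are $\mathcal{O}(\log^3Z)$. Consider
\[
F(y):=(r,A\Sigma y)_{\mathcal{Y}}+\tfrac12\|A\Sigma y\|^2+\chi^+(y),\qquad y\in\BB^+ .
\]
By (a) and \eqref{eq:increment}, every $y\in\BB^+$ yields a computable $e\in\BB-x$ with
\begin{equation}\label{eq:primal}
G(x+e)\le G(x)+F(y).
\end{equation}

Let $y^*$ minimize $F$, and put $\Delta:=-F(y^*)\in[0,\Gamma]$ and $w:=A\Sigma y^*$. By the first order optimality condition, $y^*$ also minimizes $(r+w,A\Sigma y)_{\mathcal{Y}}+\chi^+(y)$ over $\BB^+$, and the minimum is $\frac12\|w\|^2-\Delta$. Testing with $y=0$ gives $\|w\|^2\le2\Delta$. Testing with the point from (b) gives
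\[
(r+w,\mathcal{A}e)_{\mathcal{Y}}+(1+\delta)\chi(e)\ge-\Lambda\Delta-\gamma/16-Z^C\eta\qquad\forall e\in\BB-x .
\]
Set $z':=z+(r+w)/(1+\delta)$. The left-hand side above is $1+\delta$ times the function $\chi$ that belongs to the pair $(x,z')$. Moreover, $\mathcal{A}x-z'=(\delta r-w)/(1+\delta)$, so $\frac12\|\mathcal{A}x-z'\|^2\le\delta^2\|r\|^2+2\Delta$. By \eqref{eq:gap},
\begin{equation}\label{eq:dual}
\gap(x,z')\le(\Lambda+2)\Delta+\Gamma/16+Z^C\eta .
\end{equation}

\emph{Step 3.} (one round). Compute $\tilde y\in\BB^+$ so close to $y^*$ that $F(\tilde y)\le F(y^*)+\eta/\Lambda$ and $\|A\Sigma\tilde y-w\|\le\eta$. A distance $Z^{-C}$ suffices. Define $\tilde z$ like $z'$, with $A\Sigma\tilde y$ in place of $w$. There are two cases.
\begin{itemize}
\item If $F(\tilde y)\le-\Gamma/(8\Lambda)$, replace $x$ by the point $x+e$ from \eqref{eq:primal} and $\Gamma$ by $(1-\frac1{8\Lambda})\Gamma$.
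\item Otherwise, replace $z$ by $\tilde z$ and $\Gamma$ by $\Gamma/2$.
\end{itemize}
In the second case $\Lambda\Delta\le\Gamma/8+\eta$. On the relevant bounded set, the gap is Lipschitz in $z$ with constant $Z^C$. Hence \eqref{eq:dual} yields $\gap(x,\tilde z)\le\Gamma/4+\Gamma/16+Z^C\eta\le\Gamma/2$, because $\Gamma>\frac12Z^{-2}$. In both cases $\Gamma$ remains an upper bound for the gap. The iteration stops after $\mathcal{O}(\Lambda\log Z)=\mathcal{O}(\log^4Z)$ rounds.

\emph{Step 4.} (computation of $\tilde y$). The quadratic form of $F$ is
\[
a(y)=\|A_{j+1}\Sigma y\|^2+MLK^{-2}|y|^2 .
\]
Define $a_{j+1}$ with the weight $L^+:=MLK^2$. This is admissible, since $L^+\ge M\beta K^{2(j+1)+4}$. Lemma \ref{lem:levels} and $|\Sigma y|^2\le M\beta|y|^2$ give $a\lesssim a_{j+1}\lesssim K^4a$. By Lemma \ref{lem:accel}, $\tilde y$ is obtained from $\mathcal{O}(K^2\log Z)$ problems of level $j+1$ and size $Z^C$.

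The remaining work consists of the compressions, vector operations, and applications of $A_{j+1}^*A_{j+1}$ and, if $j+1<J$, of $A_{j+2}^*A_{j+2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathsf{u}\in U_{ad,h}$ satisfy $\|\mathsf{u}-\bar{\mathsf{u}}_h\|\le\varrho$ for a known $\varrho>0$. We show how to halve $\varrho$ with $WN\exp(C\ell^{2/3})$ operations. The theorem follows by starting from $\mathsf{u}=\texttt{a}$ and $\varrho=\|\texttt{b}-\texttt{a}\|$.

\emph{Step 1.} (normalization). The function $\mathsf{e}^*:=(\bar{\mathsf{u}}_h-\mathsf{u})/\varrho$ minimizes
\[
\tfrac12\|S_h\mathsf{e}\|^2+\tfrac\alpha2\|\mathsf{e}\|^2+(\mathsf{g},\mathsf{e})_{L^2(\Omega)},\qquad \mathsf{g}:=\varrho^{-1}\big(\pi_0S_h^*(S_h\mathsf{u}-\mathsf{y}_d)+\alpha\mathsf{u}\big),
\]
over a box in $\PP^0(\T_h)^n$ that contains $0$. Since $\|\mathsf{e}^*\|\le1$, both $\mathsf{e}^*$ and $\pi_0S_h^*S_h\mathsf{e}^*+\alpha\mathsf{e}^*$ are bounded pointwise by $Z_0:=C\ell^2h^{-d/2}$. We intersect the box with $\{|\mathsf{e}|_\infty\le Z_0\}$ and truncate the values of $\mathsf{g}$ to $[-Z_0,Z_0]$. The truncation does not reverse the sign of any partial derivative at $\mathsf{e}^*$, and it leaves the vanishing ones unchanged. Hence $\mathsf{e}^*$ is still the minimizer.

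\emph{Step 2.} (blocks of level $0$). Write the value of $\mathsf{e}$ at the degree of freedom $(T,i)$ as $(t_+-t_-)/|T|$. Here $t_\pm\in[0,\mu_\pm]$, and $[-\mu_-,\mu_+]$ is $|T|$ times the admissible interval. Replace $\|\mathsf{e}\|^2$ by $\sum(t_+^2+t_-^2)/|T|$. The optimal $\mathsf{e}$ is unchanged, since $t_+t_-=0$ at the minimum.

The vectors $\pm t_\pm\iota_c(\xi_T)$, where $c$ is the cell of level $0$ that contains $\xi_T$, range over pyramids whose base is a point. We obtain a product $\BB$ with $\beta=2(d+1)^2$ blocks per cell, and a linear map $x\mapsto\mathsf{e}(x)$ on its span.

The centroid rule is exact for affine functions. Thus $\mathsf{e}(x)-E_0\Sigma x$ is a sum of functions with supports of diameter $\mathcal{O}(h)$ that are orthogonal to affine functions. As in the proof of Lemma \ref{lem:levels},
\[
\|S(\mathsf{e}(x)-E_0\Sigma x)\|+h^2\|\mathsf{e}(x)\|+h^2\|E_0\Sigma x\|\lesssim h^{2-d/2}|x| .
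\]
Multiply the objective by $\ell^{-2}h^{d-4}$, and let $a$ be its quadratic form. The regularization part of $a$ is equivalent to $L_0|x|^2$, where $L_0:=\alpha\ell^{-2}h^{-4}\in[\ell^{-2},h^{-4}]$. Define $a_0$ with $L:=\max\{L_0,\beta K^4\}$. The last estimate, (A2), and Lemma \ref{lem:levels} show that $a\lesssim a_0\lesssim\ell^2K^4a$.

By Lemma \ref{lem:accel}, $\mathcal{O}(\ell^2K^2)$ problems of level $0$ and size $N^C$, and as many gradient evaluations, yield a feasible $\mathsf{e}$ with $\|\mathsf{e}-\mathsf{e}^*\|\le1/2$. The new iterate is $\mathsf{u}+\varrho\mathsf{e}$.

\emph{Step 3.} (operation count). We apply Lemma \ref{lem:correct} recursively, and Lemma \ref{lem:coarsest} on level $J$. Each level raises the size to a fixed power. All sizes are therefore bounded by a number $Z_*$ with $\log Z_*\le C^{J+1}\ell$. At most $C\ell^2K^2(CK^2\log^5Z_*)^j$ problems of level $j$ occur, each with $\beta\le C(C\log^3Z_*)^j$.

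The factor $K^{2j}$ in the number of problems cancels the factor $K^{-2j}$ in the work for each. Summing over $j$, the total work is at most $WNK^C(C\log Z_*)^{CJ}$. By \eqref{eq:KJ}, this is bounded by
\[
WN\exp\big(C(\ell^{2/3}+J^2+J\log\ell)\big)\le WN\exp(C\ell^{2/3}).
\]
Since $\ell\eqsim\log N$, the theorem is proved. \hfill$\square$

\section{Examples}\label{sec:examples}

In this section $\Omega$ is convex and $\omega$ is an arbitrary union of macro elements. In sections \ref{sec:poisson}--\ref{sec:total} we use the ultraweak formulations, test norms, and discrete spaces of \cite[Section 5]{FF}, for a fixed degree $k\ge0$. The field variables have degree $k$. The skeleton variables are traces of continuous elements of degree $k+1$ and of Raviart--Thomas elements of order $k$. The two broken test components have fixed degrees $k_1\ge k+d+1$ and $k_2\ge k+2$. Constants may depend on these degrees.

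The operator $O$ restricts the first field variable $\mathsf{y}_o$ to $\omega$, and $D\mathsf{u}$ acts on the first test component by the $L^2$-product. The inf-sup conditions and the Fortin operators are uniform in the mesh \cite{CDG,FF,GQ}. By \cite[Theorem 2.1]{GQ}, the exact state $\mathsf{y}$ and the solution of \eqref{eq:dpg} satisfy
\begin{equation}\label{eq:qo}
\|\varepsilon_H\|_V\le\|B(\mathsf{y}-\mathsf{y}_H)\|_{V'}\lesssim\inf_{w_H\in Y_H}\|B(\mathsf{y}-w_H)\|_{V'} .
\end{equation}

\subsection{Poisson problem}\label{sec:poisson}

Here $n=1$, and $\mathsf{y}_o\in H^1_0(\Omega)$ solves $-\Delta\mathsf{y}_o=\mathsf{u}$. The elements of $Y$ have the form $\mathsf{w}=(\zeta,\boldsymbol\mu,\tr w,\tr\mathbf{q})$, with fields $\zeta,\boldsymbol\mu$ in $L^2$, $w\in H_0^1(\Omega)$, and $\mathbf{q}\in H(\dv,\Omega)$. For $v=(\mathsf{v},\mathbf{v})\in V=H^1(\T_H)\times H(\dv,\T_H)$, the definition of the traces gives
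\[
b(\mathsf{w},v)=(\boldsymbol\mu+\nabla w,\mathbf{v})+(w-\zeta,\dv\mathbf{v})+(\mathbf{q}-\boldsymbol\mu,\nabla\mathsf{v})+(\dv\mathbf{q},\mathsf{v}),
\]
with $L^2$-products and elementwise derivatives. For any $g\in\PP^k(\T_H)$,
\begin{equation}\label{eq:approx}
\inf_{w_H\in Y_H}\|B(\mathsf{w}-w_H)\|_{V'}\lesssim H\big(\|\zeta-g\|_{H^1}+\|\boldsymbol\mu\|_{H^1}+\|w\|_{H^2}+\|\mathbf{q}\|_{H^1}\big),
\end{equation}
where the norms are taken over $\Omega$. To see this, use $g+\pi_0(\zeta-g)$, $\pi_0\boldsymbol\mu$, the nodal interpolant of $w$, and the lowest order Raviart--Thomas interpolant $\mathbf{q}_H$ of $\mathbf{q}$. Note that $\dv(\mathbf{q}-\mathbf{q}_H)$ has vanishing element means.

The next proof uses the duality argument of \cite{Fue}, with the multiplier of \cite{DGK}.

\begin{lemma}[consistency, Poisson problem]\label{lem:poisson}
Assumptions \textnormal{(A1)} and \textnormal{(A2)} hold.
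\end{lemma}
\begin{proof}
(A1) follows from $H^2$-regularity on convex domains. The same regularity, together with \eqref{eq:qo} and \eqref{eq:approx}, gives
\[
\|\varepsilon_H\|_V\le\|B(\mathsf{y}-\mathsf{y}_H)\|_{V'}\lesssim H\|\mathsf{u}\| .
\]
Given $g\in\PP^k(\T_H)$, let $\mathsf{p}\in V$ solve $b(\mathsf{w},\mathsf{p})=(\zeta,g)$ for all $\mathsf{w}\in Y$. By \eqref{eq:dpg}, all $\mathsf{p}_H\in V_H$ and $\lambda_H\in Y_H$ satisfy
\begin{multline}\label{eq:duality}
(\mathsf{y}_o-\mathsf{y}_{o,H},g)=b(\mathsf{y}-\mathsf{y}_H,\mathsf{p}-\mathsf{p}_H)+(\varepsilon_H,\mathsf{p}_H-\mathsf{p})_V\\
+\big[(\mathsf{p},\varepsilon_H)_V-b(\lambda_H,\varepsilon_H)\big].
\end{multline}

We have $\mathsf{p}=(\mathsf{p}_o,\mathbf{p})$ with $\mathsf{p}_o\in H^2(\Omega)\cap H_0^1(\Omega)$, $\mathbf{p}=\nabla\mathsf{p}_o$, and $-\dv\mathbf{p}=g$. On each element, approximate $\mathsf{p}_o$ by an affine function. Approximate $\mathbf{p}$ by its mean plus a polynomial field of degree $k+1$ with the same divergence as $\mathbf{p}$ and with norm at most $CH$ times that of $g$. Then $\|\mathsf{p}-\mathsf{p}_H\|_V\lesssim H\|g\|$.

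Next let $w\in H_0^1(\Omega)$ solve $-\Delta w=\mathsf{p}_o+2g$, and put
\[
\lambda:=\big(w+g,\ \nabla(\mathsf{p}_o-w),\ \tr w,\ \tr\nabla(2\mathsf{p}_o-w)\big).
\]
Substitution shows that $b(\lambda,v)=(\mathsf{p},v)_V$ for all $v\in V$. By \eqref{eq:approx}, the bracket in \eqref{eq:duality} is at most $CH\|g\|\|\varepsilon_H\|_V$ for a suitable $\lambda_H$. In particular,
\begin{equation}\label{eq:close}
\|\pi_k\mathsf{y}_o-\mathsf{y}_{o,H}\|\lesssim\ell H^2\|\mathsf{u}\| .
\end{equation}

Finally, the interpolation inequality on each macro element of $\omega$ gives
\[
\|(1-\pi_k)\mathsf{y}_o\|_{L^2(\omega)}\le CH\|S\mathsf{u}\|^{1/2}\|\mathsf{u}\|^{1/2}\le\tfrac12\|S\mathsf{u}\|+CH^2\|\mathsf{u}\| .
\]
Together with \eqref{eq:close}, this proves (A2).
\end{proof}

\subsection{Stokes problem}\label{sec:stokes}

Here $n=d$. The velocity $\mathsf{y}_o\in H_0^1(\Omega)^d$ and the symmetric stress $\boldsymbol\sigma$ satisfy
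\begin{equation}\label{eq:stokes}
-\dv\boldsymbol\sigma=\mathsf{u},\qquad \dev\boldsymbol\sigma=\epsilon(\mathsf{y}_o),\qquad \int_\Omega\Tr\boldsymbol\sigma=0,
\end{equation}
where $\epsilon$ is the symmetric gradient and $\dev$ is the trace-free part. On a convex polytope, $\|\mathsf{y}_o\|_{H^2}+\|\boldsymbol\sigma\|_{H^1}\lesssim\|\mathsf{u}\|$; see \cite{KO} for $d=2$ and \cite{Dau} for $d=3$.

Trial and test functions are now $\mathsf{w}=(\zeta,\boldsymbol\mu,\tr w,\tr\mathbf{q},s)$ and $v=(\mathsf{v},\mathbf{v},t)$. Here $\zeta,w,\mathsf{v}$ are vector fields, $\mathbf{q}$ is a tensor field, $\boldsymbol\mu,\mathbf{v}$ are symmetric tensor fields, and $s,t\in\R$. The bilinear form is
\begin{multline*}
b(\mathsf{w},v)=(\dev\boldsymbol\mu-\epsilon(w)+s\mathbf{I},\mathbf{v})+(\zeta-w,\dv\mathbf{v})\\
+(\boldsymbol\mu-\mathbf{q},\nabla\mathsf{v})-(\dv\mathbf{q},\mathsf{v})+(\Tr\boldsymbol\mu,t),
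\end{multline*}
and \eqref{eq:approx} holds with the same proof.

The multiplier $\lambda$ now solves a Stokes problem with nonzero divergence, for which $H^2$-regularity requires compatibility conditions at corners and edges. We avoid them at the price of a logarithm. The construction combines a trace lifting with a right inverse of the divergence; compare \cite{ASV}.

\begin{lemma}[approximate inverse of the divergence]\label{lem:div}
Let $h\le H\le1$, and let $f\in H^1(\Omega)$ have mean zero. There is $w\in(H^2(\Omega)\cap H_0^1(\Omega))^d$ with
\[
\|w\|_{H^2}+H^{-1}\|\dv w-f\|\lesssim\ell\|f\|_{H^1}.
\]
\end{lemma}
\begin{proof}
Let $\rho$ be the distance to the vertices ($d=2$) or to the edges ($d=3$) of $\Omega$. The mean square of $\phi\in H^1(\R^2)$ over a circle of radius $r$ is at most $C(1+|\log r|)\|\phi\|_{H^1}^2$. Apply this to an extension of $f$ around each vertex, or in the planes orthogonal to each edge, and integrate. The result is $\|f/\max\{\rho,H\}\|\lesssim\ell\|f\|_{H^1}$. Hence $f_1:=\min\{1,\rho/H\}f$ satisfies
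\[
\|\nabla f_1\|+\|f_1/\rho\|+H^{-1}\|f-f_1\|\lesssim\ell\|f\|_{H^1}.
\]

Take a Whitney covering of $\overline\Omega\cap\{\rho>0\}$ by balls whose radii are a small multiple of $\rho$, so that the doubled balls have bounded overlap and each meets at most one facet. Let $(\phi_i)$ be a subordinate partition of unity with $|\nabla\phi_i|\lesssim1/\rho$. Suppose that ball $i$ meets a facet with unit normal $\mathbf{n}_i$. The trace theorem on a half-space, a cutoff, and scaling give $z_i\in H^2(\Omega)\cap H_0^1(\Omega)$, supported in the doubled ball, with $\partial_{\mathbf{n}_i}z_i=\phi_if_1$ on the facet and
\[
\|z_i\|_{H^2}\lesssim\|\nabla(\phi_if_1)\|+\|\phi_if_1/\rho\| .
\]
Then $w_0:=\sum_iz_i\mathbf{n}_i$ satisfies $\|w_0\|_{H^2}\lesssim\ell\|f\|_{H^1}$ and $f_1-\dv w_0\in H_0^1(\Omega)$.

The integral of $f_1-\dv w_0$ equals $\int_\Omega(f_1-f)$, which is at most $C\ell H\|f\|_{H^1}$ in modulus. Subtract this multiple of a fixed test function with integral one. The remainder lies in $H_0^1(\Omega)$ and has mean zero. Bogovski\u{\i}'s operator writes it as the divergence of a field in $H_0^2(\Omega)^d$, whose norm is bounded by the $H^1$-norm of the remainder \cite[Section III.3]{Gal}. Adding this field to $w_0$ gives $w$.
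\end{proof}

\begin{lemma}[consistency, Stokes problem]\label{lem:stokes}
Assumptions \textnormal{(A1)} and \textnormal{(A2)} hold.
\end{lemma}
\begin{proof}
We follow the proof of Lemma \ref{lem:poisson}. Only the choices of $\mathsf{p}_H$ and $\lambda_H$ in \eqref{eq:duality} change. Now $\mathsf{p}=(\mathsf{p}_o,\mathbf{p},0)$, where $(\mathsf{p}_o,-\mathbf{p})$ solves \eqref{eq:stokes} with load $g$. We construct $\mathsf{p}_H$ as before. The polynomial with prescribed divergence can be taken diagonal, hence symmetric.

Let $w_1$ be given by Lemma \ref{lem:div} for $f=-\Tr\mathbf{p}$, and put $\boldsymbol\mu_1:=\dev(\epsilon(w_1)+\mathbf{p})$. Let $(w_2,\boldsymbol\mu_2)$ solve \eqref{eq:stokes} with load $\mathsf{p}_o-\Delta\mathsf{p}_o+\dv\boldsymbol\mu_1$. With $w:=w_1+w_2$ and $\boldsymbol\mu:=\boldsymbol\mu_1+\boldsymbol\mu_2$, define
\[
\lambda:=\big(w+g,\ \boldsymbol\mu,\ \tr w,\ \tr(\boldsymbol\mu-\nabla\mathsf{p}_o),\ 0\big).
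\]
Substitution gives
\[
(\mathsf{p},v)_V-b(\lambda,v)=d^{-1}(\Tr\mathbf{p}+\dv w_1,\Tr\mathbf{v})\qquad\forall v\in V .
\]
The right-hand side is at most $C\ell H\|g\|\|v\|_V$ in modulus, and $\|w\|_{H^2}+\|\boldsymbol\mu\|_{H^1}\lesssim\ell\|g\|$. By \eqref{eq:approx}, the bracket in \eqref{eq:duality} is at most $C\ell H\|g\|\|\varepsilon_H\|_V$ for a suitable $\lambda_H$. This proves \eqref{eq:close}, and the rest of the argument is unchanged.
\end{proof}

\subsection{Total work}\label{sec:total}

We now include the cost of the DPG solves.

\begin{corollary}[Poisson and Stokes control]\label{cor:total}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a convex polytope, let $\omega$ be a union of macro elements, and let $h^4\le\alpha\le1$ and $0<\tau\le1/2$. Consider \eqref{eq:ocp} for the DPG discretization of section \ref{sec:poisson} or \ref{sec:stokes}. Given $\texttt{a}$, $\texttt{b}$, and $\pi_k\mathsf{y}_d$, one can compute $\mathsf{u}\in U_{ad,h}$ with
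\[
\|\mathsf{u}-\bar{\mathsf{u}}_h\|\le\tau\big(\|\texttt{a}\|+\|\texttt{b}\|+\|\mathsf{y}_d\|\big)
\]
using at most $N\exp\big(C(\log N)^{2/3}\big)\log^2(1/\tau)$ operations in total. The constant depends only on $\T_1$ and the polynomial degrees.
\end{corollary}
\begin{proof}
Eliminating $\varepsilon_H$ from \eqref{eq:dpg} leaves a symmetric positive definite matrix that can be applied with $\mathcal{O}(H^{-d})$ operations. By the inf-sup condition and the Fortin operator, it is spectrally equivalent to the Gram matrix of the norm of $Y$ on $Y_H$. The norm of a discrete trace is equivalent to the least $H^1$- or $H(\dv)$-norm of its finite element extensions. Uniform preconditioners for these two volume norms therefore induce uniform preconditioners for the traces \cite{BDGK}. Multigrid provides such preconditioners at linear cost; for $H(\dv)$ see \cite{AFW1,AFW2}.

Consequently, a fixed number $\mathcal{O}(\log(1/\eta))$ of preconditioned Richardson steps with zero initial guess defines a linear operator $\widetilde S_H$ with $\|\widetilde S_H-S_H\|\le\eta$. The approximate inverse is symmetric, so $\widetilde S_H^*$ is available at the same cost. Let $\eta\le h^2$. By Lemmas \ref{lem:poisson} and \ref{lem:stokes}, the operators $\widetilde S_H$ satisfy (A1)--(A3) with $W\lesssim\log(1/\eta)$.

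Let $\tilde{\mathsf{u}}_h$ solve \eqref{eq:ocp} with $\widetilde S_h$ in place of $S_h$. Adding the two variational inequalities gives
\[
\alpha\|\tilde{\mathsf{u}}_h-\bar{\mathsf{u}}_h\|\lesssim\eta\big(\|\bar{\mathsf{u}}_h\|+\|\mathsf{y}_d\|\big).
\]
Take for $\eta$ a small multiple of $\tau h^4$, and apply Theorem \ref{thm:main} with tolerance $\tau/2$.
\end{proof}

\subsection{Heat equation}

Parabolic problems are among the extensions proposed in \cite{FF}. The solver uses the discretization only through (A2) and (A3), so it also applies to a standard time stepping scheme.

Let $U=L^2((0,1)\times\Omega)$. Let $S\mathsf{u}$ be the restriction to $(0,1)\times\omega$ of the solution of $\partial_t\mathsf{y}-\Delta\mathsf{y}=\mathsf{u}$ with zero initial and boundary values. Let $S_H$ be its discretization by continuous linear elements on $\T_H$ and the piecewise constant discontinuous Galerkin method with time step $H^2$. Controls and bounds are constant on the prisms of the finest space-time mesh.

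\begin{corollary}[parabolic control]
Under the assumptions of Corollary \ref{cor:total} on $\Omega$, $\omega$, $\alpha$, and $\tau$, its conclusion holds for this discretization. Here $N\eqsim h^{-d-2}$ is the number of prisms, and $\mathsf{y}_d$ is given through its projection onto the functions that are constant in time and affine in space on each prism.
\end{corollary}
\begin{proof}
By maximal regularity, $S^*$ maps boundedly into the space of functions $p$ for which $p$, $\nabla p$, $\nabla^2p$, and $\partial_tp$ are square integrable. This replaces (A1). The standard estimate $\|(S-S_H)\mathsf{u}\|\lesssim H^2\|\mathsf{u}\|$, see \cite[Section 5]{MV}, gives (A2).

In section \ref{sec:moments}, let a sheet also specify a time interval of the finest mesh. Replace $T_c$ by the prism $I\times T_c$, where $I$ is the mesh interval of length $h_j^2$ that contains this interval. Replace affine functions by functions that are affine in space and constant in time.

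With $d':=d+2$, there are $\mathcal{O}(h^{2-d'})$ sheets. A prism of level $j$ has volume comparable to $h_j^{d'}$ and is chosen by $\mathcal{O}((h_j/h)^{d'-2})$ cells. On the product of an interval of length $H^2$ and a ball of radius $CH$, the $L^2$-distance of $p$ to the functions just described is at most $CH^2(\|\partial_tp\|+\|\nabla^2p\|)$. This follows by averaging in time and then applying the Bramble--Hilbert lemma. Thus section \ref{sec:solver} applies with $d'$ in place of $d$ in all powers of the mesh sizes.

Finally, the matrix of a time step is the mass matrix plus $H^2$ times the stiffness matrix, so its condition number is bounded. Hence $\mathcal{O}(\log(N/\tau))$ Richardson iterations per time step define linear operators $\widetilde S_H$ with the accuracy required in the proof of Corollary \ref{cor:total}. Their adjoints are obtained by running the same steps backward in time. We conclude as in that proof.
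\end{proof}

\begin{thebibliography}{99}

\bibitem{AKR} {\sc H.~Antil, K.~L.~A. Kirk, and U.~Rakhimov}, {\em A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control}, arXiv:2609.09541, 2026.

\bibitem{AFW1} {\sc D.~N. Arnold, R.~S. Falk, and R.~Winther}, {\em Preconditioning in $H(\mathrm{div})$ and applications}, Math. Comp., 66 (1997), pp.~957--984.

\bibitem{AFW2} {\sc D.~N. Arnold, R.~S. Falk, and R.~Winther}, {\em Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$}, Numer. Math., 85 (2000), pp.~197--217.

\bibitem{ASV} {\sc D.~N. Arnold, L.~R. Scott, and M.~Vogelius}, {\em Regular inversion of the divergence operator with Dirichlet boundary conditions on a polygon}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 15 (1988), pp.~169--192.

\bibitem{AV} {\sc O.~Axelsson and P.~S. Vassilevski}, {\em Algebraic multilevel preconditioning methods. I}, Numer. Math., 56 (1989), pp.~157--177.

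\bibitem{BDGK} {\sc A.~T. Barker, V.~Dobrev, J.~Gopalakrishnan, and T.~Kolev}, {\em A scalable preconditioner for a primal discontinuous Petrov--Galerkin method}, SIAM J. Sci. Comput., 40 (2018), pp.~A1187--A1203.

\bibitem{Bey} {\sc J.~Bey}, {\em Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes}, Numer. Math., 85 (2000), pp.~1--29.

\bibitem{CDG} {\sc C.~Carstensen, L.~Demkowicz, and J.~Gopalakrishnan}, {\em A posteriori error control for DPG methods}, SIAM J. Numer. Anal., 52 (2014), pp.~1335--1353.

\bibitem{CD} {\sc B.~Chazelle and D.~P. Dobkin}, {\em Intersection of convex objects in two and three dimensions}, J. ACM, 34 (1987), pp.~1--27.

\bibitem{CPW} {\sc L.~Chen, R.~Peng, and D.~Wang}, {\em $\ell_2$-norm flow diffusion in near-linear time}, arXiv:2105.14629, 2021.

\bibitem{Dau} {\sc M.~Dauge}, {\em Stationary Stokes and Navier--Stokes systems on two- or three-dimensional domains with corners. I. Linearized equations}, SIAM J. Math. Anal., 20 (1989), pp.~74--97.

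\bibitem{DGK} {\sc L.~Demkowicz, J.~Gopalakrishnan, and B.~Keith}, {\em The DPG-star method}, Comput. Math. Appl., 79 (2020), pp.~3092--3116.

\bibitem{DLY} {\sc S.~Dong, Y.~T. Lee, and G.~Ye}, {\em A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path}, arXiv:2011.05365, 2020.

\bibitem{DP} {\sc A.~Dr\u{a}g\u{a}nescu and C.~Petra}, {\em Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems}, arXiv:1004.0382, 2010.

\bibitem{DS} {\sc A.~Dr\u{a}g\u{a}nescu and J.~Saraswat}, {\em Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems}, arXiv:1411.6065, 2014.

\bibitem{Edel} {\sc H.~Edelsbrunner}, {\em Computing the extreme distances between two convex polygons}, J. Algorithms, 6 (1985), pp.~213--224.

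\bibitem{Fue} {\sc T.~F\"uhrer}, {\em Superconvergent DPG methods for second-order elliptic problems}, Comput. Methods Appl. Math., 19 (2019), pp.~483--502.

\bibitem{FF} {\sc T.~F\"uhrer and F.~Fuica}, {\em A DPG method for linear quadratic optimal control problems}, arXiv:2308.09169, 2023.

\bibitem{Gal} {\sc G.~P. Galdi}, {\em An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, New York, 2011.

\bibitem{GQ} {\sc J.~Gopalakrishnan and W.~Qiu}, {\em An analysis of the practical DPG method}, Math. Comp., 83 (2014), pp.~537--552.

\bibitem{HH} {\sc N.~Haaf and R.~Herzog}, {\em Preconditioned latent variable proximal point method for optimal control problems with control constraints}, arXiv:2610.16678, 2026.

\bibitem{Hack} {\sc W.~Hackbusch}, {\em Fast solution of elliptic control problems}, J. Optim. Theory Appl., 31 (1980), pp.~565--581.

\bibitem{HS} {\sc R.~Herzog and E.~Sachs}, {\em Preconditioned conjugate gradient method for optimal control problems with control and state constraints}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2291--2317.

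\bibitem{HIK} {\sc M.~Hinterm\"uller, K.~Ito, and K.~Kunisch}, {\em The primal-dual active set strategy as a semismooth Newton method}, SIAM J. Optim., 13 (2002), pp.~865--888.

\bibitem{KO} {\sc R.~B. Kellogg and J.~E. Osborn}, {\em A regularity result for the Stokes problem in a convex polygon}, J. Funct. Anal., 21 (1976), pp.~397--431.

\bibitem{LLSY} {\sc U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang}, {\em Robust finite element discretization and solvers for distributed elliptic optimal control problems}, Comput. Methods Appl. Math., 23 (2023), pp.~989--1005.

\bibitem{MNN} {\sc K.-A. Mardal, B.~F. Nielsen, and M.~Nordaas}, {\em Robust preconditioners for PDE-constrained optimization with limited observations}, BIT, 57 (2017), pp.~405--431.

\bibitem{MV} {\sc D.~Meidner and B.~Vexler}, {\em A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: Problems without control constraints}, SIAM J. Control Optim., 47 (2008), pp.~1150--1177.

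\bibitem{Nes} {\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{OvL} {\sc M.~H. Overmars and J.~van Leeuwen}, {\em Maintenance of configurations in the plane}, J. Comput. System Sci., 23 (1981), pp.~166--204.

\bibitem{PST} {\sc M.~Porcelli, V.~Simoncini, and M.~Tani}, {\em Preconditioning of active-set Newton methods for PDE-constrained optimal control problems}, SIAM J. Sci. Comput., 37 (2015), pp.~S472--S502.

\bibitem{SSZ} {\sc J.~Sch\"oberl, R.~Simon, and W.~Zulehner}, {\em A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal., 49 (2011), pp.~1482--1503.

\bibitem{Zul} {\sc W.~Zulehner}, {\em Nonstandard norms and robust estimates for saddle point problems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~536--560.

\end{thebibliography}

\end{document}
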